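# On the limit of self-training: Fermat cells and collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-training classifies a large unlabelled sample one point at a time, and each new label takes part in the later votes. We find the limit of its kernel version when the training sample is frozen and the number $l$ of unlabelled points tends to infinity. The next point is drawn with a probability that grows like the power $\beta$ of the number of votes in its favour.

For $0\le\beta\le1$ the limit is the nearest neighbour rule for the distance $\inf\int f^{-1}ds$, where $f$ is the density of the features. For $\beta>1$ the distance becomes $\inf\int f^{-\beta}ds$, provided that the bandwidth $h$ satisfies $h(lh^d)^{\beta-1}\to0$. If this quantity tends to infinity and $\{f>0\}$ is connected, one label takes over almost the whole sample. In between, the limit is a random partition, which we identify. We deduce a necessary and sufficient condition for consistency, and show that one initial batch step removes the collapse.

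*Semi-supervised learning; Self-training; Fermat distance; Competing growth.*

## 1. Introduction

Self-training is among the oldest semi-supervised methods (Scudder, 1965; Yarowsky, 1995). A classifier labels points on which it is confident, adds them to its training sample and starts again. It is expected to push the decision boundary into regions of low density. It is also known in practice to reinforce its own early decisions (Arazo et al., 2020). Existing theory identifies objectives that it decreases (Abney, 2004; Haffari and Sarkar, 2007), studies the minimizers of such an objective under an expansion condition (Wei et al., 2021), or follows linear classifiers in mixture models (Frei et al., 2022).

Cholaquidis, Fraiman and Sued (2018), CFS from now on, asked what nonparametric self-training can achieve with a frozen training sample and unlimited unlabelled data. They label one point at a time by a uniform kernel vote, and prove consistency when the density has a valley between the classes. In their algorithm many candidates have a unanimous vote, so confidence does not order them. The tie is broken by a density estimate computed from the whole sample, and this is where the valley enters the proof. What self-training does when it is guided by its votes alone is left open.

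We answer this question for a family of selection rules that runs from a uniformly random order to the greedy one. A candidate with $k$ unanimous votes is given a weight of order $k^\beta$. For $h=l^{-\alpha}$ with $0<\alpha<1/d$, put
$$\beta_c=1+\frac{\alpha}{1-\alpha d}.$$
When $\{f>0\}$ is connected, our results are as follows.

| Selection rule | Limit of the labels |
|---|---|
| $0\le\beta\le1$ | nearest training point for the distance $\inf\int f^{-1}ds$ |
| $1<\beta<\beta_c$ | nearest training point for the distance $\inf\int f^{-\beta}ds$ |
| $\beta=\beta_c$ | the same, with an independent random delay at each training point |
| $\beta>\beta_c$, or greedy | one random label for almost all points |

Thus self-training does use the density without estimating it. A sharper selection increases this effect only beyond $\beta=1$, and destroys it beyond $\beta_c$. Under the bandwidth condition of CFS, $lh^{2d}/\log l\to\infty$, every $\beta\ge1+1/d$ leads to collapse. Their way of breaking ties also turns out to be essential. If it is replaced by a uniform choice, the algorithm is inconsistent for almost every training sample, however deep the valley is, as long as $\{f>0\}$ stays connected.

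Distances of this type are called Fermat distances. They have been built into semi-supervised methods by design (Bijral et al., 2011; Calder and Ettehad, 2022; Tan and Zang, 2026), and their sample versions are known to converge (Hwang et al., 2016; Groisman et al., 2022). Here they arise from an algorithm that computes no paths.

The closest probabilistic results are the shape theorems of Deijfen (2003) and Bezborodov et al. (2018), for homogeneous growth with rates that are at most linear, and the competition model of Deijfen et al. (2004). We have to deal with an inhomogeneous medium, majority votes and superlinear rates. The change at $\beta=1$ is analogous to the change from pulled to pushed fronts (van Saarloos, 2003). Our proofs use the thresholds of Sellke (1983), a martingale argument of Kesten (1993) in the form given by Aldous (2016), a monotone iteration in the spirit of Weinberger (1982), and Rubin's embedding of nonlinear urns (Davis, 1990).

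Sections 2 to 4 give the notation, the limit rule and the algorithm. Section 5 contains the main theorem and the criterion for consistency. Section 6 treats the warm start, and Section 7 a valley that reaches zero. The hypotheses are discussed in Section 8. All proofs are in Appendices A and B.

## 2. Notation and set-up

Let $d\ge2$. We write $B(x,r)$ for the open Euclidean ball and $\omega_d$ for the volume of $B(0,1)$. The pair $(X,Y)$ takes values in $\mathbb R^d\times\{0,1\}$, and $X$ has density $f$. Put $\eta(x)=\mathbb E(Y|X=x)$, and let $g^*$ be the Bayes rule and $R^*$ its risk.

The training sample $\{(X^i,Y^i)\}_{i\le n}$ is fixed, and its points are called *seeds*. The pairs $(X_1,Y_1),\dots,(X_l,Y_l)$ are iid copies of $(X,Y)$, of which only the *sample points* $X_i$ are observed. An algorithm that outputs labels $\tilde Y_i$ has risk $R_l=\mathbb E\big(l^{-1}\sum_i\mathbb I_{\tilde Y_i\ne Y_i}\big)$, and
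$$R_l-R^*=\mathbb E\Big(\frac1l\sum_{i=1}^l|2\eta(X_i)-1|\,\mathbb I_{\tilde Y_i\ne g^*(X_i)}\Big).\tag{1}$$
As in CFS, it is *consistent* if $R_l\to R^*$.

For a bandwidth $h=h_l$ put
$$m=l\omega_dh^d,\qquad L=\log^2l.$$
We make two standing assumptions.

**H1.** The density $f$ is bounded, $S=\{f>0\}$ is open, and $f$ is uniformly continuous on $S$. The seeds are distinct points of $S$, and both labels occur among them.

**H2.** Both $m$ and $1/h$ grow faster than every power of $\log l$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(l^{-p})$ for every $p$. A *cell* is a cube of a fixed grid whose cubes have diameter $h/3$. By Chernoff's bound, w.o.p. every sample point has at most $Cm$ others within distance $h$, and every cell on which $f$ exceeds a given positive constant contains at least $cm$ sample points. Unspecified positive constants $c,C$ may change from line to line.

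## 3. The limit rule

For $\gamma\ge1$ and $x,y\in S$, the Fermat distance is
$$D(x,y)=\inf_\Gamma\int_\Gamma f^{-\gamma}\,ds.$$
The infimum is over rectifiable curves in $S$ from $x$ to $y$, so $D$ is infinite between different components of $S$. For a function $g\ge0$, define $D^g$ in the same way with $g$ in place of $f$, allowing all rectifiable curves in $\mathbb R^d$. We require that the boundary of $S$ offer no shortcuts.

**H3.** $D^{f^*}=D$ on $S\times S$, where $f^*$ is the upper semicontinuous envelope of $f$.

This holds, for instance, for every Lipschitz density (Section 8).

Given *delays* $s_1,\dots,s_n\ge0$, define for $a=0,1$
$$T_a(x)=\min_{i:\,Y^i=a}\{s_i+D(X^i,x)\}.$$
For zero delays, let $V_a=\{x\in S:T_a(x)<T_{1-a}(x)\}$. These open sets are the two regions of the nearest neighbour rule for $D$.

**Proposition 1.** *Assume H1. If $f$ is Lipschitz on $\mathbb R^d$ and $C^2$ on $S$, and every component of $S$ contains a seed, then $\mathbb P(X\in V_0\cup V_1)=1$.*

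## 4. Algorithm

Let $N_a(x)$ be the number of points of $B(x,h)$, seeds included, that currently have label $a$. Fix weights $w(k,j)$ for integers $k\ge j\ge0$.

- **Initialization.** Only the seeds are labelled.
- **Step.** Give each unlabelled point $X$ the weight $w\big(\max_aN_a(X),\min_aN_a(X)\big)$. Draw one point with probability proportional to its weight, and give it the majority label in $B(X,h)$. A tied vote gives label 1.
- **Output.** When all weights vanish, label the remaining points in any way.

**H4.** The function $\varphi(k)=w(k,0)$ is nondecreasing, $\varphi(0)=0<\varphi(1)$, and $0\le w(k,j)\le\varphi(k)$. Moreover, one of the following holds.

- *Mild case:* $\varphi$ is subadditive. We then put $\gamma=1$.
- *Sharp case:* $\varphi(k)/k^\beta\to1$ for some $\beta>1$. We then put $\gamma=\beta$.

Three examples, for $k\ge1$, are
$$w(k,j)=k^\beta\,\mathbb I_{j=0},\qquad w(k,j)=(k-j)^\beta,\qquad w(k,j)=\Big(\frac{k+1}{j+1}\Big)^\beta .$$
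They are mild for $0\le\beta\le1$ and sharp for $\beta>1$. With $\beta=0$, the first covers the algorithm of CFS with ties broken uniformly at random. The second uses the margin of the vote. The third is a softmax of the smoothed log-odds at temperature $1/\beta$.

The *greedy* version always takes a point of largest weight, breaking ties uniformly. It already shows the collapse.

**Proposition 2.** *Assume H1, H2, H4, $\varphi(2)>\varphi(1)$, and that $S$ is connected. For the greedy version there is a random index $i^*$, with $\mathbb P(i^*=i)\to f(X^i)/\sum_jf(X^j)$, that has the following property. For every compact $G\subset S$ containing no seed, with probability tending to one all sample points in $G$ receive the label $Y^{i^*}$.*

To study the random version we run it in continuous time, labelling each point at a rate equal to its weight. Divide time into *blocks* of length $Lm^{-\gamma}$. At the start of each block, every sample point $X$ receives fresh independent standard exponential *thresholds* $E_X^0,E_X^1$. It gets label $a$ when the integral of its weight, over the part of the current block in which $a$ wins its vote, reaches $E^a_X$.

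A *free process* is the same dynamics with one label only. It is a growing set $\xi_t$, with $N_t(x)$ points in $B(x,h)$. A sample point $X$ joins it when
$$A(X,t)=\int\varphi(N_s(X))\,ds,$$
integrated from the start of the current block to $t$, reaches $E_X^a$. The process is *confined* to a set $U$ if only points of $U$ may join. Induction on the jump times gives two comparisons, for free processes started at the beginning of a block.

- **(C1)** An unconfined free process that initially contains all points of label $a$ does so at all later times.
- **(C2)** A free process confined to $U$ and started from points of label $a$ contains only points of label $a$, as long as the other label is absent within distance $h$ of $U$.

Its continuum counterpart is the *birth process* on $\mathbb R^d$. It starts from $\{0\}$, and new points appear with intensity $\varphi(N(x))\,dx/\omega_d$, where $N(x)$ counts the existing points in $B(x,1)$. In the sharp case, $\tau$ denotes its explosion time.

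## 5. Limit and consistency of the algorithm

Three lemmas lead to the main theorem. The first gives the local speed of a label. We say that label $a$ *holds* a location $x$ if $N_a(x)\ge1$ in the mild case, and if all sample points of $B(x,h)$ have label $a$ in the sharp case.

**Lemma 1.** *Assume H1, H2 and H4. There is a constant $v=v(d,\varphi)\in(0,\infty)$ with the following property. Put $\Delta=vhL$, and fix $\varepsilon\in(0,1)$ and a compact interval $J\subset(0,\infty)$. Uniformly in $x\in\mathbb R^d$, $u\in J$, the label $a$ and the block, the following hold w.o.p., where $B=B(x,hL^2)$.*

*(a) Suppose $f\le u$ on $B$. If label $a$ is absent from $B(x,(1+\varepsilon)u^\gamma\Delta)$ at the start of the block, it is absent from $B(x,h)$ at the end.*

*(b) Suppose $f\ge u$ on $B$. If label $a$ holds $x$ at the start of the block, and the other label is absent from $B$ at the end, then at the end $a$ holds every point of $B(x,(1-\varepsilon)u^\gamma\Delta)$.*

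In the mild case the two labels may meet while almost all points are still unlabelled. The second lemma shows that the later votes do not overturn the result.

**Lemma 2.** *Assume H1, H2 and the mild case of H4, and fix $u>0$. Uniformly in $t$, and in $x$ such that $f\ge u$ on $B(x,hL^4)$, the following holds w.o.p. If at time $t$ label $a$ holds every point of that ball and the other label is absent from it, then all sample points of $B(x,h)$ end with label $a$.*

In the sharp case a seed needs time to get started. Let $\xi^i$ be the free process started from $X^i$, confined to $B(X^i,2Lh)$, that uses the thresholds of label $Y^i$.

**Lemma 3.** *Assume H1, H2 and the sharp case of H4. The variable $\tau$ is finite, and its law has no atoms and unbounded support. There are random times $\sigma_i\le\sigma_i'$ such that:*

*(a) before $\sigma_i$, the process $\xi^i$ is contained in $B(X^i,Lh/2)$;*

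*(b) with probability tending to one, at time $\sigma_i'$ it contains all sample points of $B(X^i,h)$;*

*(c) $m(\sigma_i'-\sigma_i)\to0$ in probability, and $(mf(X^i)\sigma_i)_{i\le n}$ converges in law to independent copies $\tau_1,\dots,\tau_n$ of $\tau$.*

A seed therefore starts after a time of order $1/m$, while a label crosses the data in a time of order $1/(hm^\beta)$. The ratio of these two times decides the outcome.

**Theorem 1.** *Assume H1–H4. In the mild case put $\lambda=0$. In the sharp case suppose that*
$$hm^{\beta-1}\longrightarrow\lambda\in[0,\infty].$$
*Let $G$ be any compact subset of $S$ containing no seed.*

*(i) If $\lambda=0$ and $G\subset V_a$, then with probability tending to one all sample points in $G$ receive label $a$.*

*(ii) If $0<\lambda<\infty$, there are random delays $(s_i)$, converging in law to $(v\lambda\tau_i/f(X^i))$, with the following property. For every $\varepsilon>0$, with probability tending to one, each sample point $X\in G$ with $T_a(X)+\varepsilon<T_{1-a}(X)$ receives label $a$.*

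*(iii) If $\lambda=\infty$ and $S$ is connected, there is a random index $i^*$ such that, with probability tending to one, all sample points in $G$ receive the label $Y^{i^*}$. Moreover,*
$$\mathbb P(i^*=i)\to\mathbb P\Big(\frac{\tau_i}{f(X^i)}=\min_j\frac{\tau_j}{f(X^j)}\Big)>0.$$

In case (i), under the conditions of Proposition 1, the output agrees with the Fermat nearest neighbour rule on all but a vanishing fraction of the sample.

We turn to consistency, for two connected classes as in CFS.

**H5.** There are disjoint connected open sets $I_0,I_1\subset S$ with $\mathbb P(X\in I_0\cup I_1)=1$, such that $\eta<1/2$ on $I_0$ and $\eta>1/2$ on $I_1$.

A training sample is *good* if $X^i\in I_{Y^i}$ for all $i$.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and H5.*

*(i) If $S$ is disconnected and $\lambda<\infty$, the algorithm is consistent for every good training sample.*

*(ii) If $S$ is connected, it is inconsistent for Lebesgue-almost every good training sample when $\lambda=0$, and for every one when $\lambda>0$.*

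So, outside the collapse regime, the algorithm is consistent for all good training samples if and only if the zeros of the density separate the classes.

## 6. A warm start

The *warm start* gives every sample point within distance $h$ of a seed the label of that seed, and then runs the algorithm. This removes the collapse, and large values of $\beta$ can then exploit a valley that does not reach zero.

**H6.** On $I_0\cup I_1$ we have $f>f_0$, where $f_0$ is the supremum of $f$ on $S\cap\overline{I_0}\cap\overline{I_1}$ (zero if this set is empty).

This is the valley condition of CFS, written for a continuous density.

**Theorem 3.** *Assume H1–H3 and the sharp case of H4. With a warm start, the conclusion of Theorem 1(i) holds whatever the behaviour of $hm^{\beta-1}$.*

*Suppose also that H3 holds for all $\gamma$, that H5 and H6 hold, and that the training sample is good. Then, for any family of sharp weights indexed by $\beta$,*
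$$\lim_{\beta\to\infty}\ \limsup_{l\to\infty}\,(R_l-R^*)=0 .$$
*This limit also holds without the warm start if $\log m/\log l\to0$.*

## 7. An example: a valley that reaches zero

In the collapse regime, even a valley of zero density may fail to protect a class. Assume H1 and H5, with $S=I_0\cup I_1$, $I_0\subset\{x_1<0\}$ and $I_1\subset\{x_1>0\}$. Let $f$ be Lipschitz with compact support. For some $p\ge1$, suppose that $f\le C|x_1|^p$ everywhere and $f\ge c|x_1|^p$ near the origin.

**Proposition 3.** *In this setting take $h=l^{-\alpha}$ with $0<\alpha<1/d$, sharp weights, a good training sample and no warm start. The algorithm is consistent if*
$$\beta\,(1-\alpha(d+p))<1-\alpha d .$$
*If the opposite strict inequality holds, so does the conclusion of Theorem 1(iii).*

## 8. Remarks on the assumptions

1. H3 is trivial if $S=\mathbb R^d$. It holds if $f$ is Lipschitz on $\mathbb R^d$, since at arc length $r$ before a zero we have $f\le Cr$, and so reaching a zero has infinite cost. It also holds if $S$ is bounded and convex and $f$ is bounded below on $S$. In that case curves of finite cost stay in $\overline S$, and can be contracted slightly towards an interior point.

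2. Theorem 1 assumes nothing about $\eta$, about valleys, or about the correctness of the training labels.

3. The weights of split votes enter only through the bound $w(k,j)\le\varphi(k)$. They have no effect on the limit.

4. We use $d\ge2$ so that a label can go around a seed that has not yet started.

## 9. Concluding remarks

When self-training is guided by its votes, it turns the density into a speed, proportional to $f^{\max(1,\beta)}$. The decision boundary forms where the two labels meet. Valleys attract it because they delay both labels, and collapse occurs when crossing the data takes less time than getting started.

We have treated the uniform kernel and a fixed weight function, without rates of convergence. The deterministic tie-breaking rule of CFS depends on more than the votes and is not covered by Theorem 1.

## Appendix A

Lemma 1 is proved in Appendix B.

*Proof of Proposition 1.* By remark 1 of Section 8 and the boundedness of $f$, the metric $f^{-2\gamma}|dx|^2$ is complete on each component of $S$. Suppose that $D(X^i,\cdot)=D(X^j,\cdot)<\infty$ on a set of positive measure. At almost every point of that set, both functions are differentiable and have the same gradient. This gradient determines the final velocity of a minimizing geodesic. The geodesics from $X^i$ and $X^j$ thus have the same length, endpoint and final velocity, so $X^i=X^j$. ∎

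*Proof of Proposition 2.* The first point is uniform among the neighbours of the seeds. Let $X^{i^*}$ be its seed and $a=Y^{i^*}$. The limit law of $i^*$ follows from the law of large numbers.

Until label $1-a$ is first assigned, any point that would receive it has weight at most $\varphi(1)$. So this label is not assigned while some unlabelled point has $N_a\ge2$ and $N_{1-a}=0$.

Consider the first moment, after the first step, at which no such point exists. The cell containing the midpoint of $X^{i^*}$ and the first point is then entirely labelled $a$. Away from the other seeds, so is every cell that touches a cell with two points of label $a$. Finally, $G$ and $X^{i^*}$ lie in the interior of a connected compact subset of $S$ that avoids the other seeds, and w.o.p. all its cells contain at least two sample points. ∎

*Proof of Lemma 2.* Condition on the sample and on the state at time $t$, and put $b=1-a$. We use stages indexed by $q=1,2,4,\dots$. At the start of stage $q$ there is a ball centred at $x$ on which $N_a\ge q$ and from which $b$ is absent. The stage lasts $qL^2/(m\varphi(q))$.

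A point of this ball can receive label $b$ only if $N_b\ge q$. By subadditivity, its rate of doing so is at most
$$\lceil N_b/q\rceil\varphi(q)\le2N_b\,\varphi(q)/q.$$
Inside the ball, label $b$ is therefore dominated by an infection that crosses each edge shorter than $h$ independently at rate $2\varphi(q)/q$. The expected number of self-avoiding paths of $k$ edges that can be traversed within the duration of the stage is at most
$$l\,(Cm)^k\,\frac{(2L^2/m)^k}{k!}.$$
Take $k=\lceil L^3\rceil$. Then w.o.p. label $b$ penetrates at most $(k+1)h$ into the ball.

At depth greater than $(k+2)h$, unlabelled points then receive label $a$ at rate at least $\varphi(q)$. We may use independent clocks of this rate, each of which rings during the stage with probability $1-e^{-qL^2/m}$.

If $qL\le m$, the expected number of clocks that ring in a cell is at least $cqL$. So w.o.p. each cell at that depth ends with at least $2q$ points of label $a$, and the next stage starts in a ball whose radius is smaller by $(k+3)h$. At the first stage with $qL>m$, each clock fails to ring with probability at most $e^{-L}$, so w.o.p. all of them ring.

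There are $O(\log l)$ stages, and the total loss of radius is $o(hL^4)$. ∎

*Proof of Lemma 3.* In the birth process, the number $j$ of points in $B(0,1/2)$ increases at rate at least $c\varphi(j)$. Since $\sum_j1/\varphi(j)<\infty$, the time $\tau$ is finite. The first waiting time is exponential and independent of what follows, so the law of $\tau$ has no atoms and unbounded support.

The process with rates $\varphi(\min(N,k))$ is dominated by a Yule process and does not explode. Hence $\sup_xN(x)\to\infty$ as $t\uparrow\tau$, almost surely.

The birth process can be built from a Poisson process $\Pi$ of intensity $dx\,de/\omega_d$ on $\mathbb R^d\times(0,\infty)$: a pair $(x,e)$ gives a birth at $x$ when $\int_0^t\varphi(N_s(x))ds$ reaches $e$. The law of $\xi^i$ does not change if its thresholds are never refreshed. Under the map
$$(X,E)\mapsto\big((X-X^i)/h,\ mf(X^i)E\big),$$
the sample with its thresholds converges to $\Pi$ in total variation on bounded sets. The limits for different seeds are independent. So, for fixed $K$, the first $K$ jumps of the rescaled processes $\xi^i$ converge jointly in total variation to those of independent birth processes.

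Let $\sigma_i$ be the time of the $K_l$-th jump, where $K_l\le L/2$ tends to infinity slowly enough. Then (a) and the convergence in law hold. Also, for some $k_l\to\infty$, with probability tending to one a cell contains $k_l$ points of $\xi^i$ at time $\sigma_i$.

Condition on the sample. This cell becomes half labelled after an expected further time of at most
$$\sum_{j\ge k_l}\frac{C}{m\varphi(j)}=o(1/m).$$
A cell that touches a half labelled cell is entirely labelled within time $Lm^{-\beta}$, w.o.p. After $O(L)$ such rounds, all of $B(X^i,h)$ is labelled. Since $L^2m^{-\beta}=o(1/m)$, this gives (b) and (c). ∎

*Proof of Theorem 1.* Suppose first that $\lambda<\infty$. Multiply time by $vhm^\gamma$, so that a block lasts $\Delta$. Put $s_i=0$ in the mild case, and $s_i=vhm^\beta\sigma_i$ in the sharp case. By Lemma 3 these delays have the stated limit, which is zero if $\lambda=0$. In the new time unit, $\sigma_i'-\sigma_i$ tends to zero in probability. It suffices to prove the assertion in (ii) for these delays, since it implies (i) when $\lambda=0$. Put $b=1-a$.

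*Step 1: label $b$ cannot arrive early.* Let $g\ge f$ be bounded, Lipschitz and bounded away from zero, and define $T_b^g$ using $D^g$. Fix $\theta>0$, a time horizon and a bounded region. We claim that w.o.p.
$$T_b^g(y)\le t+\theta\tag{2}$$
for every sample point $y$ of the region that is farther than $Lh$ from the seeds and receives label $b$ at a time $t$ before the horizon.

Apply Lemma 1(a), with a small $\varepsilon'$ and $u=\sup_Bg$, to all blocks up to the horizon and all $x$ in an $h/2$-net of a large ball. Every point that has label $b$ at the end of a block is then within $D^g$-distance $(1+2\varepsilon')\Delta$ of a point that had it at the start. Going back block by block, we obtain a chain from $y$ to a seed of label $b$, with Euclidean steps $O(hL)$.

For each such seed, let $t_j$ be the first time at which label $b$ appears in the shell $\{Lh\le|\cdot-X^j|\le hL^2\}$. The chain cannot jump over a shell. So for some $j$,
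$$t_j\le t,\qquad t_j+\frac{D^g(X^j,y)}{1+2\varepsilon'}\le t+o(1).\tag{3}$$

Suppose that $t_j<s_j$, which can happen only in the sharp case. Before $t_j$, the points of label $b$ in $B(X^j,Lh)$ have no neighbour of that label outside this ball. By the induction that gives (C1), they belong to $\xi^j$, and so they lie in $B(X^j,Lh/2)$. The first point of label $b$ in the shell therefore had a neighbour $y'$ beyond the shell that received label $b$ earlier. Applying (3) to $y'$ gives a seed $j'$ with
$$t_{j'}<t_j,\qquad t_{j'}+\frac{D^g(X^{j'},X^j)}{1+2\varepsilon'}\le t_j+o(1).$$
After at most $n$ repetitions we reach a seed with $t_j\ge s_j$. Adding the inequalities proves (2), if $\varepsilon'$ is small enough.

*Step 2: approximation of the distance.* The functions
$$g_k(x)=\sup_y\{f(y)-k|x-y|\}+1/k$$
are admissible in Step 1 and decrease to $f^*$. We claim that $D^{g_k}\uparrow D$ on $S\times S$.

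Suppose that $\ell=\sup_kD^{g_k}(x,y)$ is finite. Nearly minimizing curves have bounded Euclidean length, so, parametrized with constant speed, they have a uniformly convergent subsequence. By lower semicontinuity of weighted length, the limit curve has cost at most $\ell$ for every $g_k$. By monotone convergence the same is true for $f^*$. Now H3 gives $D(x,y)\le\ell$, and the reverse inequality is clear.

*Step 3: label $a$ arrives on time.* Put $\theta=\varepsilon/12$. The delays are tight. So it is enough to fix deterministic delays $\bar s_i$, with associated functions $\bar T_a,\bar T_b$, and to work on the event $\max_i|s_i-\bar s_i|\le\theta$. The points to be treated lie in the compact set
$$\{x\in G:\ \bar T_a(x)<\infty,\ \bar T_a(x)+10\theta\le\bar T_b(x)\}.$$
It suffices to treat a small fixed ball around each of its points $x$.

Let $X^i$ attain $\bar T_a(x)$. Choose a polygonal curve $\Gamma$ in $S$ from $X^i$ to $x$ that avoids the other seeds and has cost $\ell\le D(X^i,x)+\theta$. Parametrize it by cost. The triangle inequality gives
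$$\bar T_b(\Gamma(r))\ge\bar s_i+r+9\theta,\qquad0\le r\le\ell .$$
By Step 2 and compactness, there are $g=g_k$ and $\delta>0$ such that $\bar T_b^g\ge\bar s_i+r+7\theta$ on $B(\Gamma(r),\delta)$ for all $r$. We take $\delta$ so small that these balls stay away from the other seeds. By (2), label $b$ is absent from $B(\Gamma(r),\delta)$ before time $\bar s_i+r+5\theta$. (It cannot enter $B(X^i,Lh)$ without first appearing just outside that ball.)

Label $a$ holds $X^i$ by time $\bar s_i+2\theta$. This is immediate in the mild case, and follows from Lemma 3 and (C2) in the sharp case.

Now apply Lemma 1(b) repeatedly along $\Gamma$, with a small $\varepsilon'$ and $u=\inf_Bf$. Each block advances the held location by a cost $(1-2\varepsilon')\Delta$. So $a$ holds $\Gamma(r)$ by time $\bar s_i+r+3\theta$, and the required absence of $b$ is guaranteed at every step.

Extend $\Gamma$ by segments to the points of an $h$-net of a small fixed ball around $x$. By time $\bar s_i+\ell+4\theta$, label $a$ holds every point of this ball and $b$ is absent from it. This concludes the sharp case. In the mild case, apply Lemma 2 at the points of an $h/2$-net of the concentric ball with half the radius.

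*Step 4: collapse.* Let $\lambda=\infty$, and return to the original time unit. Let $i^*$ minimize $\sigma_i$, and put $a=Y^{i^*}$. Lemma 3 gives the limit law of $i^*$. It also shows that $m\min_{j\ne i^*}(\sigma_j-\sigma_{i^*})$ converges in law to a strictly positive variable.

By (C1) and Lemma 3(a), label $b$ stays within distance $Lh$ of its seeds until time $\min_{j\ne i^*}\sigma_j$. Every $x\in G$ is joined to $X^{i^*}$ by a curve of finite cost that avoids the other seeds. Lemma 1(b) holds simultaneously in the polynomially many blocks before time $L/m$. The argument of Step 3 thus shows that $a$ holds all of $G$ by time
$$\sigma'_{i^*}+O(h^{-1}m^{-\beta})=\sigma_{i^*}+o_{\mathbb P}(1/m),$$
unless $b$ has left the neighbourhood of its seeds by then. The probability of that event tends to zero. ∎

*Proof of Theorem 2.* Note that $I_0\cup I_1$ is dense in $S$.

(i) The sets $I_0$ and $I_1$ lie in different components of $S$. So $T_a<\infty=T_{1-a}$ on $I_a$. Exhaust $I_a$, with the seeds removed, by compact sets, and use Theorem 1 and (1).

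(ii) By (1), it suffices to find a ball in some $I_a$ that is entirely labelled $1-a$ with probability bounded away from zero.

Let $\lambda>0$, and take a closed ball in $I_1$ without seeds. If $\lambda=\infty$, use Theorem 1(iii). If $\lambda<\infty$, then with probability bounded away from zero all delays of label 1 exceed the maximum of $T_0+1$ on the ball, and Theorem 1(ii) applies.

Let $\lambda=0$. Since $S$ is connected, there is a point $z\in S\cap\overline{I_0}\cap\overline{I_1}$. If $z\in V_a$, then $V_a$ contains a ball of $I_{1-a}$. So consistency forces $D(X^i,z)=D(X^j,z)$ for some $i\ne j$. The function $D(\cdot,z)$ is locally Lipschitz, and its gradient has norm $f^{-\gamma}>0$ almost everywhere. Its level sets are therefore null, and Fubini's theorem concludes the proof. ∎

*Proof of Theorem 3.* With a warm start, each seed is held by its label at time zero. The chains of Step 1 end within distance $h$ of a seed. Steps 1 to 3 therefore apply with zero delays, and Lemma 3 is not needed.

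Let $x\in I_a$. Join it to a seed of label $a$ by a curve in $I_a$, along which $f\ge f_1>f_0$. Then $T_a(x)\le Cf_1^{-\beta}$, with $C$ independent of $\beta$.

Fix $f_2\in(f_0,f_1)$. Every curve in $S$ from a seed of the other label to $x$ meets $\overline{I_0}\cap\overline{I_1}$. By uniform continuity, it has length at least some $c>0$ inside $\{f\le f_2\}$. So $T_{1-a}(x)\ge cf_2^{-\beta}$, and $x\in V_a$ for all large $\beta$. By (1) and dominated convergence,
$$\limsup_l\,(R_l-R^*)\le\sum_a\mathbb P(X\in I_a\setminus V_a)\longrightarrow0\qquad(\beta\to\infty).$$
If $\log m/\log l\to0$, then $hm^{\beta-1}\to0$ for every $\beta$, and Theorem 1(i) replaces the warm start. ∎

*Proof of Proposition 3.* The stated inequality says that $(mh^p)^\beta/m$ tends to zero like a power of $l$. By Theorem 2(i) we may assume that $\lambda=\infty$.

Choose $u$ with $(mu)^\beta=ml^{-\varepsilon}$, where $\varepsilon>0$ is small. Then $mu$ is of the order of a positive power of $l$, and $f\le u$ within distance $hL^2$ of the hyperplane $\{x_1=0\}$. The proof of Lemma 1(a) in the sharp case applies with $\mu=mu$ and $t_1=L$. It shows that w.o.p. no point with $|x_1|<h/2$ is labelled before time $L(mu)^{-\beta}=Ll^\varepsilon/m$.

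Until then, neither label crosses the hyperplane. By Lemma 3 and the argument of Step 3, each label holds any given compact subset of its own side, seeds excluded, by time $O_{\mathbb P}(1/m)$. This proves consistency.

Under the opposite inequality we have $\lambda=\infty$, and we follow Step 4. The winning label holds a point of the first coordinate axis, on its own side and near the origin, by time $\sigma_{i^*}+o_{\mathbb P}(1/m)$. Along this axis, w.o.p. the $j$-th cell from the hyperplane contains at least $cm(jh)^p$ points. Once it is entirely labelled, so are the cells that touch it, w.o.p. within time $L(m(jh)^p)^{-\beta}$. Since $p\beta>1$, crossing the valley takes at most $CL(mh^p)^{-\beta}=o(1/m)$. The argument of Step 4 then continues on the other side. ∎

## Appendix B

We first construct the constant $v$ in each case, and then prove Lemma 1.

In the mild case, the existence of a speed is a shape theorem of the kind proved by Deijfen (2003) and Bezborodov et al. (2018). We need exponential bounds, so we give a proof.

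**Lemma 4.** *In the mild case there is $v\in(0,\infty)$ such that, for every $\varepsilon\in(0,1)$, the following holds with probability at least $1-Ce^{-ct}$. At time $t$ the birth process is contained in $B(0,(1+\varepsilon)vt)$, and $N\ge1$ on $B(0,(1-\varepsilon)vt)$. Moreover, the constants $v_K$ of the functions $\varphi(\min(\cdot,K))$ converge to $v$.*

*Proof.* Since $\varphi(k)\le k\varphi(1)$, the process is dominated by a branching random walk with steps shorter than 1. At time $t$ this walk has on average $(\varphi(1)t)^j/j!$ points of generation $j$. In particular there is no explosion.

Say that a configuration *dominates* another if its function $N$ is everywhere at least as large. The construction from $\Pi$ preserves this order. Let $T(z)$ be the first time at which the configuration dominates $\{z\}$, that is, at which $N\ge1$ on $B(z,1)$.

Start from any configuration containing a point $y$. The unit balls around *newly born* points cover $B(y,2)$ within an expected time $C_0$ that depends only on $d$ and $\varphi(1)$. Indeed, it suffices that births occur successively in a fixed finite sequence of small balls, and in each unit of time this has probability bounded below.

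By the strong Markov property, monotonicity and isotropy, $\mathbb ET(z)=\rho(|z|)$ for a subadditive function $\rho$ with $\rho(r)\le C_0\lceil r\rceil$. Thus
$$\rho(r)/r\longrightarrow\inf_{r>0}\rho(r)/r=:1/v .$$
The branching bound shows that this limit is positive. For the truncated rates, $T(z)$ decreases with $K$ and eventually equals its untruncated value. So $\rho_K\downarrow\rho$, and exchanging the two infima gives $v_K\to v$.

Fix $z$, and let $H(\xi)$ be the expectation of $T(z)$ from the configuration $\xi$. If $x$ is within distance 1 of $\xi$, the process from $\xi$ dominates $\xi\cup\{x\}$ after an expected time of at most $C_0$. Hence
$$0\le H(\xi)-H(\xi\cup\{x\})\le C_0 .$$
Before $T(z)$, these differences integrate to 1 against the birth intensity, by conditioning on the first jump. For $|q|\le1/C_0$, the generator applied to $e^{qH}$ is therefore at most $(-q+C_0q^2)e^{qH}$. Optional stopping and Fatou's lemma give
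$$\mathbb E\exp\{(q-C_0q^2)T(z)\}\le\exp\{q\,\mathbb ET(z)\}.$$
Taking $q$ small, of either sign, we obtain for every $\delta>0$
$$\mathbb P\big(|T(z)-|z|/v|>\delta t\big)\le Ce^{-ct},\qquad|z|\le3vt .$$

A union bound over a net proves the assertion about $N$. For the other assertion, suppose that a point is born outside $B(0,(1+\varepsilon)vt)$ by time $t$. The first such point lies in a shell of width 1, within distance 1 of a point $z$ of a fixed net of that shell. With conditional probability at least $1/2$ we then have $T(z)\le t+2C_0$. A second union bound concludes the proof. ∎

In the sharp case the speed is that of a deterministic front. Let $\kappa$ be the density of one coordinate of a uniform point of $B(0,1)$. For $\Phi:\mathbb R\to[0,\infty]$ put
$$F\Phi=\kappa*(1-e^{-\Phi}).$$

**Lemma 5.** *For $\beta>1$ there is $v\in(0,\infty)$ with the following properties.*

*(a) For every $c>v$ there is a nonincreasing $\Phi$, infinite on $(-\infty,0]$ and Lipschitz on $(0,\infty)$, such that for almost every $s>0$*
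$$\Phi(s)\le Ce^{-s},\qquad-c\,\Phi'(s)\ge F\Phi(s)^\beta .$$

*(b) For every $0<c<v$ there are $M,R,\zeta>0$ and a nonincreasing Lipschitz $\Psi$, equal to $M$ on $(-\infty,0]$ and to $0$ on $[R,\infty)$, such that almost everywhere*
$$-c\,\Psi'\le(F\Psi-\zeta)_+^\beta .$$

*Proof.* Define a monotone operator by
$$\mathcal A_c\Phi(s)=\frac1c\int_s^\infty(F\Phi)^\beta\quad(s>0),\qquad\mathcal A_c\Phi(s)=\infty\quad(s\le0).$$
Start from the function that is infinite on $(-\infty,0]$ and zero elsewhere. The iterates increase to a fixed point $\Phi_c$, which is nonincreasing in $s$ and in $c$. Since $F\le1$, either $\Phi_c\equiv\infty$, or $\Phi_c$ is bounded on $(0,\infty)$ and tends to zero. Let $v$ be the infimum of the values of $c$ for which the second alternative holds.

The function equal to $e^{-s}$ on $(0,\infty)$, and infinite elsewhere, satisfies $\mathcal A_e\Phi\le\Phi$. Hence $v\le e$. On the other hand, if $\Phi_c\ge1$ on $(-\infty,y]$, then $F\Phi_c\ge c_1(d)>0$ on $(-\infty,y+1/2]$, and so $\Phi_c(y+1/4)\ge c_1^\beta/(4c)$. For small $c$ this propagates to all $y$. Hence $v>0$.

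(a) Choose $\theta>0$ with $e^\beta\theta^{\beta-1}\le c$. Since $\Phi_c$ is bounded and tends to zero, there is $s_0\ge2$ such that $\Phi_c(s)\le\theta e^{s_0-s}$ on $(0,s_0]$. For $s>0$ put
$$\Phi(s)=\min\{\Phi_c(s),\theta e^{s_0-s}\}.$$
Where $\Phi=\Phi_c$, the differential inequality follows from $F\Phi\le F\Phi_c$. Elsewhere $s>s_0$, and
$$F\Phi(s)^\beta\le(e\theta e^{s_0-s})^\beta\le c\,\theta e^{s_0-s}=-c\,\Phi'(s).$$

(b) Choose $c_0\in(c,v)$, and then $M$ so large that $q=1-e^{-M}$ satisfies $q^\beta\ge c/c_0$. Some iterate of $\mathcal A_{c_0}$, say the $k$-th, exceeds $M$ at $s=1$. By dominated convergence this remains true when $(F\Phi)^\beta$ is replaced by $(F\Phi-\zeta_0)_+^\beta$, for a small $\zeta_0>0$.

Let $\Phi^k$ be this modified iterate. It vanishes on $[k,\infty)$. Since the iterates increase, $-c_0(\Phi^k)'\le(F\Phi^k-\zeta_0)_+^\beta$ on $(0,\infty)$. The function $\Psi=\min(\Phi^k,M)$ satisfies $F\Psi\ge qF\Phi^k$. So it has the required properties, with $R=k$ and $\zeta=q\zeta_0$. ∎

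*Proof of Lemma 1.* We may replace the sample by a Poisson process of intensity $lf$, because conditioning it to have $l$ points multiplies probabilities by $O(\sqrt l)$. Union bounds over sample points are taken with Mecke's formula. We measure time from the start of the block and write $E_X=E_X^a$.

**Mild case.** Divide lengths by $h$, and multiply times and thresholds by $mu$. The block then lasts $uL$, and the pairs $(X,E_X)$ form a Poisson process of intensity
$$\frac fu\,e^{-e/(mu)}\,\frac{dx\,de}{\omega_d}.\tag{4}$$

(a) By (C1), we may consider the free process started from all sample points and seeds outside the given ball. Only those within distance 1 of the ball influence its interior.

Given the sample, start an independent free process from each of these points. A point outside the union of these processes joins it at rate $\sum_y\varphi(N^{(y)})\ge\varphi(\sum_yN^{(y)})$. So the union stochastically dominates our process inside the ball.

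On $B$, the intensity (4) is at most that of $\Pi$. By Lemma 4, w.o.p. none of the individual processes travels farther than $(1+\varepsilon/2)vuL$. Hence none reaches the unit ball around $x$.

(b) Use the same scaling with $u'=(1-\varepsilon/4)u$ in place of $u$, and choose $K$ with $v_K\ge(1-\varepsilon/4)v$. During the block, the birth process with rates truncated at $K$ uses only thresholds below $\varphi(K)u'L=o(m)$. For such thresholds and large $l$, the intensity (4) on $B$ is at least that of $\Pi$.

Start a free process, confined to the ball concentric with $B$ of half its radius, from any sample point or seed within distance 1 of $x$. It contains a truncated birth process, as long as the latter stays in that ball. By Lemma 4, w.o.p. and for all these starting points, $N\ge1$ at the end of the block within distance $(1-\varepsilon)vuL$ of $x$. One of the starting points has label $a$, and (C2) concludes the proof.

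**Sharp case.** Put $x=0$ and $\mu=mu$. Divide lengths by $h$ and multiply time by $\mu^\beta$. The block lasts $t_1=u^\beta L$, the length $u^\beta\Delta$ becomes $vt_1$, and $\partial_tA=\mu^{-\beta}\varphi(N)$.

For a deterministic function $\psi(y,t)$ that is nondecreasing in $t$, let
$$Z_t=\{X:E_X\le\psi(X,t)\},$$
and let $N_t^\psi(X)$ count the points of $Z_t\setminus\{X\}$ in $B(X,1)$. Given $X$, this count is a unit rate Poisson process evaluated at
$$\nu_t(X)=\frac m{\omega_d}\int_{B(X,1)}f\,\big(1-e^{-\psi(y,t)}\big)\,dy .$$
For fixed $\delta>0$, the maximal inequality for exponential martingales shows that w.o.p., for all $X$ and $t$,
$$(1-\delta)\nu_t(X)-L\le N_t^\psi(X)\le(1+\delta)\nu_t(X)+L.\tag{5}$$
We also use that, for $y\in B(X,1)$ and $\mathbf n=X/|X|$,
$$|y|\le|X|+(y-X)\cdot\mathbf n+\frac1{2|X|}.\tag{6}$$

(a) This part uses only that $f\le u$ on $B$, that $t_1$ is of order $L$, and that $\mu=O(l)$ grows faster than every power of $\log l$.

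Choose $c>v$ and $\delta\in(0,1)$ such that
$$c'=(1+\delta)^{\beta(d+1)+2}c\le(1+\varepsilon/2)v .$$
Take $\Phi$ from Lemma 5(a), put $\theta=L^{\beta+1}\mu^{-\beta}$, and define
$$s(y,t)=\frac{(1+\varepsilon)vt_1-c't-|y|}{1+\delta},\qquad\psi(y,t)=\Phi(s(y,t))+\theta t .$$
Since $\beta>1$, we have $\mu\theta t_1\to0$. Put $r_1=\varepsilon vt_1/4$. By the exponential decay of $\Phi$, for large $l$ we have $\psi\le2\theta t_1$ on $B(0,r_1)$ throughout the block.

Let $X$ satisfy $s=s(X,t)>0$. If $|X|\ge1/\delta$, then by (6)
$$s(y,t)\ge s-z\cdot\mathbf n,\qquad\text{where } z=\frac{y-X+\delta\mathbf n}{1+\delta}\in B(0,1).$$
A change of variables gives
$$\nu_t(X)\le(1+\delta)^d\mu\,F\Phi(s)+1 .$$
This bound also holds if $|X|<1/\delta$, because then $\nu_t(X)\le2\mu\theta t_1$. Using (5) and $\varphi(k)\sim k^\beta$, and allowing for the $n$ seeds, we get for almost every such $t$
$$\mu^{-\beta}\varphi\big(N_t^\psi(X)+n\big)\le(1+\delta)^{\beta(d+1)+1}F\Phi(s)^\beta+C(L/\mu)^\beta\le\partial_t\psi(X,t).$$

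Consider the free process started from all points outside $B(0,(1+\varepsilon)vt_1)$, where $\psi=\infty$. If its sample points belong to $Z_r$ at all times $r<t$, then a point that joins at time $t$ has $E_X=A(X,t)\le\psi(X,t)$. By induction, they belong to $Z_t$ throughout the block.

Every point that joins is linked to the initial set by a chain of points of the process, with steps shorter than 1. So reaching $B(0,1)$ requires a chain of $k=\lfloor r_1\rfloor$ distinct sample points, starting in $B(0,1)$, all with thresholds at most $2\theta t_1$. The expected number of such chains is at most $(2\mu\theta t_1)^k$, which is smaller than every power of $1/l$. Now apply (C1).

(b) Consider the free process started from the sample points of $B(0,1)$ and confined to $B(0,L^2/2)$. Take $\Psi,M,R,\zeta$ from Lemma 5(b), with $c=(1-\varepsilon/2)v$.

W.o.p. every cell in $B$ contains at least $c_1\mu$ points with threshold at most $M$. Call a cell *active* if all these points belong to the process. In an active cell, and in the cells that touch it, $\partial_tA\ge c_2>0$. After a further time $M/c_2$, these cells have $A\ge M$ and are active. The cell containing the origin is active at time zero. So for every fixed $r_0$ there is a constant $t_0$ such that $A(X,t_0)\ge M$ for all sample points of $B(0,r_0+R)$.

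For $t\ge t_0$ put
$$s(y,t)=|y|-r_0-c(t-t_0),\qquad\psi(y,t)=\Psi(s(y,t)).$$
Then $A\ge\psi$ at time $t_0$. Wherever $\partial_t\psi(X,t)>0$, we have $|X|\ge r_0$ and $F\Psi(s)>\zeta$. Choose $r_0$ so large that (6) gives $\nu_t(X)\ge\mu(F\Psi(s)-\zeta/4)$ there. By (5) with $\delta=\zeta/8$, for large $l$,
$$N_t^\psi(X)\ge\mu\big(F\Psi(s)-\zeta/2\big),\qquad\mu^{-\beta}\varphi\big(N_t^\psi(X)\big)\ge\big(F\Psi(s)-\zeta\big)^\beta\ge\partial_t\psi(X,t).$$
A first point to enter $Z_t$ without belonging to the process would thus satisfy $A(X,t)\ge\psi(X,t)\ge E_X$, which is impossible. So the process contains $Z_t$.

At time $(1-\varepsilon/4)t_1$, all cells that meet $B(0,(1-\varepsilon)vt_1+1)$ are therefore active. During the rest of the block, $A$ increases in them by at least $c_2\varepsilon t_1/4$. This is of order $\log^2l$, and w.o.p. exceeds every threshold. All sample points of that ball join the process, and (C2) concludes the proof. ∎
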